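# THE CONDITION NUMBER OF THE LEDOIT–WOLF ESTIMATOR: WORST CASES AND A REMEDY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear shrinkage is meant to deliver a covariance matrix that can be safely inverted. This paper determines how large its condition number can be when the true condition number is at most $\kappa$ and the ratio of variables to observations $p/n$ tends to $c\in(0,\infty)$. For iid standardized principal components with eight moments, we compute the exact limiting worst case. It never exceeds $\kappa^2$, and for $c\ge1$ it is equivalent to $4\kappa^2/(27c)$ as $\kappa\to\infty$. Without independence, we find the exact worst-case order of growth under bounded moments of any order $q>2$. Under the assumptions of Ledoit and Wolf it is $n^{1/4}$. Even when the true matrix is the identity, bounded moments of order $q$ guarantee a bounded condition number if and only if $q\ge2+2\sqrt2$. Finally, we construct an estimator that, under bounded moments of any order $q>2$, is no worse conditioned than the true matrix with probability tending to one. If the true eigenvalues have bounded average fourth power, it is also asymptotically at least as accurate as linear shrinkage.

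**Keywords:** Condition number; Covariance matrix estimation; General asymptotics; Majorization; Shrinkage.

## 1 Introduction

Portfolio selection and generalized least squares require the inverse of an estimated covariance matrix. When the dimension $p$ is comparable to the sample size $n$, a standard choice is the linear shrinkage estimator $S^*$ of Ledoit and Wolf (2000), henceforth LW. Its two advertised properties are accuracy and good conditioning, and much more is known about the first than about the second.

The case for good conditioning rests on two findings. LW's Theorem 3.5 shows that the condition number of $S^*$ is bounded in probability if that of the true matrix $\Sigma$ is bounded and the standardized principal components are iid. The dependent case is explicitly left open. In their simulations, moreover, $S^*$ is always better conditioned than $\Sigma$ itself. It is natural to ask how badly conditioned $S^*$ can actually be, and whether any equally accurate estimator has the property seen in those simulations.

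Later work does not, to our knowledge, settle either question. Srivastava and Vershynin (2013), Tikhomirov (2018) and Chafaï and Tikhomirov (2018) control extreme sample eigenvalues without independence. However, they need conditions on projections of the data in all directions, which LW's assumptions do not supply. The limiting spectra of El Karoui (2009) indicate that elliptical data can produce very large sample eigenvalues. In the opposite direction, Fonseca (2026) observes that a large shock pushes the estimated shrinkage intensity towards one. The answer depends on the balance between these last two effects.

We obtain three results. First, under LW's independence assumption, we find the exact worst case: shrinkage can square the condition number, up to a constant, and can do no worse. Second, without independence, we find the exact order of growth for every number of moments above two. In particular, LW's Theorem 3.5 is false without its iid hypothesis. Third, we give an estimator whose normalized spectrum is majorized by the true one with probability tending to one, at no asymptotic cost in accuracy.

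The next section reduces the problem to a few scalars. Section 3 finds the worst cases, and Section 4 presents the new estimator. The proofs for these two sections are in the Appendix.

## 2 Analysis in Finite Sample

Let $x_1,\dots,x_n$ be iid vectors in $\mathbb R^p$ with mean zero and covariance matrix $\Sigma$. As in LW, $A\circ B=\operatorname{tr}(AB^t)/p$ and $\|A\|^2=A\circ A$. We write $A^\circ=A-(A\circ I)I$ for the traceless part of $A$, $\|A\|_{\rm op}$ for the operator norm, and $\operatorname{cond}(A)$ for the ratio of the extreme eigenvalues. Put $\mu=\Sigma\circ I$ and $\alpha=\|\Sigma^\circ\|$.

The sample covariance matrix $S=n^{-1}\sum_kx_kx_k^t$ has eigenvalues $l_1\ge\dots\ge l_p$. With $m=S\circ I$, $d=\|S^\circ\|$ and $\bar b^2=n^{-2}\sum_k\|x_kx_k^t-S\|^2$, the LW estimator is

$$S^*=(1-s)mI+sS,\qquad s=\frac{(d^2-\bar b^2)_+}{d^2}.$$

If $d=0$, then $S^*=mI$.

### 2.1 The Weight on the Sample Covariance Matrix

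Define $w(x)=|x|^2/p$, $w_k=w(x_k)$, and

$$h(x,y)=(xx^t)^\circ\circ(yy^t)^\circ=\frac{(x^ty)^2}{p}-w(x)w(y),$$

$$U=\frac1{n^2}\sum_{k\ne l}h(x_k,x_l),\qquad Q=\frac1{n^2}\sum_kw_k^2 .$$

**Lemma 2.1** *We have $d^2=U+(p-1)Q$ and $Q\ge m^2/n$. If $d>0$, then*

$$\frac{U-Q}{d^2}\le s\le\frac{U_+}{d^2}+\frac1n,\qquad \frac{s\,l_1}{m}\le\operatorname{cond}(S^*)\le1+\frac{s\,l_1}{(1-s)m}.\tag{1}$$

**Proof of Lemma 2.1** Since $h(x_k,x_k)=(p-1)w_k^2$, expanding $\|S^\circ\|^2$ gives the first identity. The bound on $Q$ is the Cauchy–Schwarz inequality. Next, $\bar b^2=pQ-\|S\|^2/n$ and $\|S\|^2=d^2+m^2$, so

$$d^2-\bar b^2=U-Q+\frac{m^2}{n}+\frac{d^2}{n}.$$

This yields the bounds on $s$. Finally, the largest eigenvalue of $S^*$ is $(1-s)m+sl_1$, and the smallest lies between $(1-s)m$ and $m$. □

### 2.2 Interpretation

The statistic $U$ has expectation $(1-1/n)\alpha^2$. Estimates of this type are familiar in shrinkage; see Touloumis (2015). Lemma 2.1 says that the condition number behaves roughly like $1+U_+l_1/d^2$.

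Now suppose that $p$ is of order $n$ and that one observation has a large value $w_k=L$. It raises $l_1$ to order $L$, and it raises $d^2$ by order $L^2/n$. Hence the estimator starts to defend itself only when $L$ exceeds $\sqrt n$. The most harmful outliers are those of intermediate size.

## 3 Analysis under General Asymptotics

Throughout this section $p/n\to c\in(0,\infty)$, and $\kappa>1$ is fixed. The distribution of the data may change with $n$.

### 3.1 Independent Principal Components

Here we adopt the model of LW's Theorem 3.5: $x_k=\Gamma\Lambda^{1/2}z_k$, where $\Sigma=\Gamma\Lambda\Gamma^t$ is a spectral decomposition. The entries of the $z_k$ are iid from a fixed law with mean zero, variance one and finite eighth moment. For a distribution $H$ on $[1,\kappa]$, define

$$\psi_H(x)=x+cx\int\frac{\lambda}{x-\lambda}\,dH(\lambda).$$

For $1<\mu<\kappa$, let $H_\mu$ be the distribution on the two points $\{1,\kappa\}$ with mean $\mu$. Its variance is $v=(\kappa-\mu)(\mu-1)$. Set

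$$l_+=\min_{x>\kappa}\psi_{H_\mu}(x),\qquad l_-=\max_{0\le x<1}\psi_{H_\mu}(x),\qquad \Phi(\kappa,c)=\sup_{1<\mu<\kappa}\frac{c\mu^3+v\,l_+}{c\mu^3+v\,l_-}.\tag{2}$$

**Theorem 3.1** *In this model, $\operatorname{cond}(\Sigma)\le\kappa$ implies $\operatorname{cond}(S^*)\le\Phi(\kappa,c)+o_P(1)$, and no smaller constant has this property. Furthermore:*

*(i) $\Phi(\kappa,c)\le\kappa^2$ for all $\kappa$ and $c$.*

*(ii) As $\kappa\to\infty$, $\Phi(\kappa,c)\sim4\kappa^2/(27c)$ if $c\ge1$, and $\Phi(\kappa,c)\sim\kappa/(1-\sqrt c)^2$ if $c<1$.*

*(iii) For every $\kappa>1$, $\Phi(\kappa,c)>\kappa$ when $c$ is small enough.*

Thus the pattern in LW's simulations is not general, even for normal data. Take $p=n$, and let about half a percent of the true eigenvalues equal 100 and the rest equal 1, so that $\mu=3/2$. Since $l_+\ge\kappa$ and $l_-=0$, the condition number of $S^*$ converges to a limit above 1,400. The few large eigenvalues inflate $\alpha^2$ and switch off the shrinkage that the small ones need. The corresponding loss of accuracy for dispersed spectra was noted by Ledoit and Wolf (2012).

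### 3.2 Dependent Principal Components

We now drop independence and keep only a moment condition.

**Definition 1** *Fix $q>2$, $K\ge1$ and a bounded sequence $\tau=\tau_n\ge0$. The class $\mathcal P_n(q,\tau)$ consists of the mean-zero distributions on $\mathbb R^p$ such that*

$$\mu=1,\qquad\operatorname{cond}(\Sigma)\le\kappa,\qquad\alpha\le\tau,\qquad\frac1p\sum_{i=1}^p\mathrm E|y_i|^q\le K,$$

*where the $y_i$ are the coordinates of an observation in some orthonormal eigenbasis of $\Sigma$.*

For $q=8$, the last condition is LW's Assumption 2. Their Assumption 3 then holds automatically, as shown in Appendix A.2. Define

$$e(q)=\begin{cases}\dfrac2q-\dfrac12,&2<q\le2\sqrt2,\\[2mm]\dfrac1{q+2},&2\sqrt2\le q\le4,\\[2mm]\dfrac2q-\dfrac{q-2}{q+2},&4\le q\le2+2\sqrt2,\\[2mm]0,&q\ge2+2\sqrt2.\end{cases}$$

The following is the main result of the paper.

**Theorem 3.2** *Let*

$$C_n=\tau^2\,n^{\min(2/q,\,1/2)}+n^{e(q)}.$$

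*For every sequence of distributions in $\mathcal P_n(q,\tau)$, we have $\operatorname{cond}(S^*)=O_P(C_n)$.*

*Conversely, suppose that $K$ exceeds a constant depending only on $q$. Then there are $\eta>0$ and distributions in $\mathcal P_n(q,\tau)$ such that $\Pr\{\operatorname{cond}(S^*)\ge\eta C_n\}\ge\eta$ for all large $n$.*

Two cases deserve attention. When $q=8$ and $\tau$ is a positive constant, we are in LW's framework with a well-conditioned $\Sigma$, and the worst case is of order exactly $n^{1/4}$. When $\tau=0$, we have $\Sigma=I$, so the shrinkage target is correct. Even then, good conditioning is guaranteed if and only if $q\ge2+2\sqrt2\approx4.83$.

The intuition for this threshold is as follows. The moment bound leaves room for about $T=n^{2/(q+2)}$ observations with $w_k=T$. The requirement $\Sigma=I$ forces them to be drawn from about $T^2$ directions, which is just few enough for two of them to coincide. A coincidence looks like evidence against sphericity and raises $s$ to order $T^2/n$. A separate outlier of size $n^{2/q}$ then passes through with this weight. The product $n^{2/q}T^2/n$ is bounded exactly when $q\ge2+2\sqrt2$.

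### 3.3 Two Examples

Ill-conditioning is not confined to specially constructed distributions. We write $\asymp_P$ when a ratio and its reciprocal are both bounded in probability.

**Theorem 3.3** *For distributions in $\mathcal P_n(q,\tau)$ with $\alpha$ bounded away from zero,*

$$\operatorname{cond}(S^*)\asymp_P1+\frac{n\,l_1}{\sum_kw_k^2}.\tag{3}$$

*In particular, for such $\Sigma$ and multivariate Student data with $\nu$ degrees of freedom,*

$$\operatorname{cond}(S^*)\asymp_P\begin{cases}n^{1-2/\nu},&2<\nu<4,\\ \sqrt n/\log n,&\nu=4,\\ n^{2/\nu},&\nu>4.\end{cases}$$

*There are also distributions with uniformly bounded principal components for which $\operatorname{cond}(S^*)\asymp_P\log n/\log\log n$.*

So the condition number diverges for every Student distribution with finite variance, and it diverges fastest at four degrees of freedom.

## 4 An Estimator No Worse Conditioned than the True Matrix

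Changing the intensity does not solve the problem. The inequality $\operatorname{cond}\ge sl_1/m$ holds for any weight $s\in[0,1]$. When $l_1/m$ diverges, a bounded condition number therefore forces $s\to0$. Won et al. (2013) cap the condition number directly, at a level that must be supplied or tuned. We seek a guarantee relative to the unknown $\Sigma$.

We use sample splitting, as in Abadir, Distaso and Žikeš (2014) and Lam (2016). We also pool neighboring eigenvectors, an idea related to the isotonic correction of Bartz (2016). The guarantee comes from a final shrinkage step.

Let $r=\lceil\sqrt n\rceil$, $J=\min(p,\lceil\log n\rceil)$ and $\varepsilon=1/\log n$. Order the eigenvectors of $S'=n^{-1}\sum_{k>r}x_kx_k^t$ by eigenvalue. Divide them into $J$ consecutive blocks whose sizes $p_j$ differ by at most one, and let $P_j$ be the projection onto block $j$. Put

$$\hat\xi_j=\frac{\sum_{k\le r}|P_jx_k|^2}{\sum_{k\le r}|x_k|^2},\qquad\hat R=\sum_{j=1}^J\frac{p\,\hat\xi_j}{p_j}P_j,$$

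with $\hat R=I$ if the denominator vanishes. The estimator is

$$\boxed{\hat\Sigma=m\left\{I+\Big(1-\frac{\varepsilon}{\|\hat R-I\|}\Big)_+(\hat R-I)\right\}.}\tag{4}$$

For symmetric matrices with equal traces, write $A\prec B$ if, for every $k$, the $k$ largest eigenvalues of $A$ sum to no more than those of $B$.

**Theorem 4.1** *Let $p=p_n$ be arbitrary. Suppose that $\mu=1$ and $\mathrm E\,w_1^{q/2}\le K$ for fixed $q>2$ and $K$.*

*(i) With probability tending to one, $\hat\Sigma/m\prec\Sigma$, and hence $\operatorname{cond}(\hat\Sigma)\le\operatorname{cond}(\Sigma)$.*

*(ii) Suppose also that $\operatorname{tr}(\Sigma^4)/p$ is bounded. Then there are random variables $\Delta_n\to0$ in probability such that*

$$\|\hat\Sigma-\Sigma\|\le\|f(S)-\Sigma\|+\Delta_n$$

*simultaneously for all nondecreasing functions $f$ with Lipschitz constant at most $n^{1/4}$. If $q\ge4$, then $\mathrm E\Delta_n^2\to0$.*

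Part (i) has no error term. For example, the share of variance that $\hat\Sigma$ attributes to its first $k$ principal components is a lower bound for the true share, for all $k$ at once.

In part (ii), $f$ may be chosen with hindsight, and $S^*$ is one of the competitors. Under LW's assumptions with $\mu=1$, the conditions of part (ii) hold with $q=8$ and the risk of $S^*$ is bounded. Therefore $\mathrm E\|\hat\Sigma-\Sigma\|^2\le\mathrm E\|S^*-\Sigma\|^2+o(1)$.

## 5 Conclusions

When $p$ is proportional to $n$, the conditioning of linear shrinkage depends on features of the data that have little effect on its quadratic loss. With independent components, it can square the true condition number, up to a constant. With dependent components, its condition number can grow like a power of $n$, which we have identified for every moment order above two. Both defects can be removed without asymptotic loss of accuracy.

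We have not determined the worst case for $S^*$ when $p/n$ tends to zero or infinity. Also, the tuning constants in (4) were chosen to keep the proof short. Their calibration in finite sample remains to be studied.

## Appendix

## A Proofs of the Results in Sections 3 and 4

We write $\gamma=q/2$ and $w=w_1$. The letter $C$ and the symbol $\gtrsim$ involve constants that do not depend on $n$.

### A.1 Proof of Theorem 3.1

Rescale so that the eigenvalues of $\Sigma$ lie in $[1,\kappa]$. By passing to subsequences, we may assume that their empirical distribution converges to some $H$, with mean $\mu$ and variance $\alpha^2$. LW's Theorem 3.1 and Lemmata 3.2–3.5 give $m\to\mu$ and $s\to\alpha^2/(\alpha^2+c\mu^2)$ in probability, because their $\theta^2$ is $O(1/p)$ under independence.

We use the following standard bounds:

$$l_1\le\psi_H(x)+o_P(1)\quad(x>\kappa),\qquad l_p\ge\psi_H(x)-o_P(1)\quad(0\le x<1).\tag{5}$$

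They combine three published results.

- For a finitely supported population spectrum, the support of the Marčenko–Pastur law has endpoints $\max_{0\le x<\lambda_{\min}}\psi(x)$ and $\min_{x>\lambda_{\max}}\psi(x)$ (Silverstein and Choi, 1995).
- A compact interval in $(0,\infty)$ that stays separated from these supports eventually contains no sample eigenvalue (Bai and Silverstein, 1998).
- The sample eigenvalues stay bounded, and they stay away from zero if $c<1$ (Bai and Yin, 1993).

For $c\ge1$ the second bound in (5) is trivial, since $\psi_H\le0$ on $[0,1)$.

If $\mu\in\{1,\kappa\}$, then $s\to0$ and $\operatorname{cond}(S^*)\to1$. Otherwise, the integral of a convex function is at least as large under $H_\mu$ as under $H$. The function $\lambda\mapsto\lambda/(x-\lambda)$ is convex for $x>\kappa$ and concave for $0\le x<1$. Hence $\alpha^2\le v$, $l_1\le l_++o_P(1)$ and $l_p\ge l_--o_P(1)$. The ratio

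$$\operatorname{cond}(S^*)=\frac{(1-s)m+sl_1}{(1-s)m+sl_p}$$

increases with $s$ and $l_1$ and decreases with $l_p$. This proves the upper bound.

When $H=H_\mu$, convergence of the sample spectral distribution (Silverstein, 1995), together with (5), gives $l_1\to l_+$ and $l_p\to l_-$. So every ratio in (2) occurs as a limit.

*Part (i).* At $x=\mu\kappa$ we have $\int\lambda/(x-\lambda)\,dH_\mu\le\mu/(x-\kappa)$. Therefore $vl_+\le v\mu\kappa+c\mu^2(\kappa-\mu)$, and

$$c\mu^3+vl_+\le\kappa\mu(v+c\mu).$$

At $x=\mu/\kappa$ we have $\int\lambda/(\lambda-x)\,dH_\mu\le1/(1-x)$. Therefore $vl_-\ge v\mu/\kappa-c\mu(\mu-1)$. Since $\mu^2-\mu+1\ge\mu$,

$$c\mu^3+vl_-\ge v\mu/\kappa+c\mu^2\ge\kappa^{-1}\mu(v+c\mu).$$

Dividing the two bounds gives $\kappa^2$.

*Part (ii).* The choice $x=\kappa+\sqrt{c\mu\kappa}$ shows that $\kappa\le l_+\le(\sqrt\kappa+\sqrt{c\mu})^2$.

If $c\ge1$, then $l_-=0$. The ratio in (2), divided by $\kappa^2$, is at most $(\mu-1)/(c\mu^3)+O(\kappa^{-1/2})$ uniformly in $\mu$. The first term has maximum $4/(27c)$ at $\mu=3/2$, and this value of $\mu$ gives the matching lower bound.

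If $c<1$, the choice $x=1-\sqrt c$ gives $l_-\ge(1-\sqrt c)^2$. For $\mu\le\kappa^{2/3}$, the ratio is at most $l_+/l_-\le(1+o(1))\kappa/(1-\sqrt c)^2$. For $\mu>\kappa^{2/3}$, it is at most $1+vl_+/(c\mu^3)=O(\kappa^{2/3})$. For the lower bound take $\mu=1+\kappa^{-1/2}$. Then $v\to\infty$, and the mass $\theta$ of $H_\mu$ at $\kappa$ tends to zero. Dropping this atom from the integral gives $l_-\le(1-\sqrt{c(1-\theta)})^2$, which completes the argument.

*Part (iii).* Fix $\mu$. Keeping only the atom at $\kappa$ gives $l_+\ge\kappa(1+2\sqrt{c\theta})$, while $l_-\le1$. The ratio is thus at least $\kappa(1+2\sqrt{c\theta})/(1+c\mu^3/v)$, which exceeds $\kappa$ for small $c$. □

### A.2 Two Lemmata

In the class $\mathcal P_n(q,\tau)$ we have $\|\Sigma\|_{\rm op}\le\kappa$, $\mathrm Ew=1$ and, by Jensen's inequality, $\mathrm Ew^\gamma\le K$. In particular, $m\to1$ in probability.

**Lemma A.1** *If $\|\Sigma\|_{\rm op}\le\kappa$ and $\Pr(w>t)\le Kt^{-\gamma}$ for all $t>0$, where $\gamma>1$, then $l_1=O_P(n^{1/\gamma})$.*

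**Proof of Lemma A.1** Split $S$ according to whether $w_k\le M=n^{1/\gamma}/\log n$. For independent positive semidefinite $p\times p$ matrices with $\|Y_k\|_{\rm op}\le b$, Theorem 5.1.1 of Tropp (2015) gives

$$\mathrm E\Big\|\sum_kY_k\Big\|_{\rm op}\le2\Big\|\sum_k\mathrm EY_k\Big\|_{\rm op}+b\log p.$$

With $b=pM/n$, the first part of $S$ has norm $O_P(n^{1/\gamma})$.

The second part has the same norm as the matrix $(x_k^tx_l/n)$ indexed by the observations with $w_k>M$. Its diagonal entries are at most $(p/n)\max_kw_k=O_P(n^{1/\gamma})$. The expected sum of its squared off-diagonal entries is at most $\kappa p\,\mathrm E[w;w>M]=O(nM^{1-\gamma})=O(n^{2/\gamma})$. □

**Lemma A.2** *Suppose that the iid observations, not necessarily centered, have second moment matrix $\tilde\Sigma$ with $\|\tilde\Sigma\|_{\rm op}\le\kappa$, $\mathrm Ew\le1$ and $V=\mathrm Ew^2<\infty$. Then, for every $T>0$,*

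$$\mathrm E\Big|U-\big(1-\tfrac1n\big)\|\tilde\Sigma^\circ\|^2\Big|\le C\left(\sqrt{\frac Vn}+\sqrt{\frac{\mathrm E[w^3;w\le T]}{n}}+\mathrm E[w;w>T]\right).$$

**Proof of Lemma A.2** Let $x$ and $y$ be independent observations. From the definition of $h$,

$$\mathrm E\big[\,|h(x,y)|\;\big|\;x\big]\le(\kappa+1)w(x).\tag{6}$$

Also,

$$\frac{(x^ty)^4}{p^2}\le(x^ty)^2w(x)w(y)\le\tfrac12(x^ty)^2\{w(x)^2+w(y)^2\}.\tag{7}$$

Write $h=h_1+h_2$, where $h_1$ is $h$ restricted to $\{w(x)\le T,\ w(y)\le T\}$. By (7) and the Cauchy–Schwarz inequality,

$$\mathrm Eh_1^2\le\kappa p\,\mathrm E[w^3;w\le T]+\mathrm E[w^2;w\le T]^2\le(\kappa p+1)\,\mathrm E[w^3;w\le T].$$

By (6), $\mathrm E|h_2|\le2(\kappa+1)\mathrm E[w;w>T]$.

Now apply the Hoeffding decomposition to $U$. Its mean is $(1-1/n)\|\tilde\Sigma^\circ\|^2$. Its linear part has variance at most $4\kappa^2V/n$, because $\mathrm E[h\mid x]=x^t\tilde\Sigma^\circ x/p$ is at most $\kappa w(x)$ in absolute value. Its degenerate part is linear in the kernel. The contribution of $h_1$ to this part has variance at most $2\mathrm Eh_1^2/n^2$, and that of $h_2$ has mean absolute value at most $4\mathrm E|h_2|$. □

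Inequality (7) also justifies our remark on LW's Assumption 3. The sum of squared covariances appearing there is at most

$$\sum_{i,j,k,l}(\mathrm E\,y_iy_jy_ky_l)^2=\mathrm E(x_1^tx_2)^4\le\kappa p^3\,\mathrm Ew^3.$$

This is $o(p^2n^2)$ when $q\ge6$, as that assumption requires.

### A.3 Proof of Theorem 3.2: Upper Bound

By (6), $U=O_P(1)$. On the event $U>0$, Lemma 2.1 gives $d^2\ge(p-1)m^2/n$ and

$$1-s\ge\frac{(p-1)m^2}{nU+(p-1)m^2}-\frac1n.$$

On its complement, $s\le1/n$. Hence $1-s$ is bounded away from zero in probability. Since $l_1\le pm$, the bounds (1) give

$$\operatorname{cond}(S^*)=O_P(1)\,\big(1+U_+l_1/d^2\big).\tag{8}$$

From now on $T=n^{1/(\gamma+1)}$, so that $T^{-\gamma}=T/n$.

*The case $\gamma\ge2$.* Here $V\le K$, $\mathrm E[w^3;w\le T]\le KT^{(3-\gamma)_+}$ and $\mathrm E[w;w>T]\le KT^2/n$. Lemma A.2 yields

$$U\le\tau^2+O_P(n^{-1/2}+T^2/n).$$

By (8) and Lemma A.1,

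$$\operatorname{cond}(S^*)=O_P\big(1+\tau^2n^{1/\gamma}+n^{1/\gamma}T^2/n\big)=O_P(C_n).$$

*The case $1<\gamma<2$.* Here we must use the growth of $d$. Fix a large number $B$. Enlarging the probability space if necessary, write $w_k=F^{-1}(\zeta_k)$, where $F^{-1}$ is the quantile function of $w$, the $\zeta_k$ are uniform on $(0,1)$, and the pairs $(x_k,\zeta_k)$ are iid. Put $\tilde x_k=x_k\mathbf 1\{\zeta_k\le1-B/n\}$, and mark with a tilde the quantities computed from these vectors. By Hölder's inequality,

$$\delta=\mathrm E(w-\tilde w)\le K^{1/\gamma}(B/n)^{1-1/\gamma}.$$

By (6), $\mathrm E|U-\tilde U|\le2(\kappa+1)\delta$. The matrix $\Sigma-\tilde\Sigma$ lies between $0$ and $\kappa I$ and has trace $p\delta$. Hence $\|\tilde\Sigma^\circ\|^2\le2\tau^2+2\kappa\delta$. With $V=\mathrm E\tilde w^2$, we have

$$\mathrm E[\tilde w^3;\tilde w\le T]\le TV,\qquad\mathrm E[\tilde w;\tilde w>T]\le\sqrt{V\Pr(w>T)}\le\sqrt{KVT/n}.$$

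Lemma A.2 therefore gives

$$U\le2\tau^2+O_P\big(n^{1/\gamma-1}+\sqrt{VT/n}\big).\tag{9}$$

Let $M=F^{-1}(1-B/n)$. The sum $\sum_k\min(w_k,M)^2$ has mean $a\ge\max(nV,BM^2)$ and variance at most $M^2a\le a^2/B$. So $\sum_kw_k^2\ge nV/2$ with probability at least $1-4/B$.

If in addition $U>0$ and $1/2\le m\le2$, then $d^2\ge(p-1)Q\gtrsim\max(1,V)$. Since $l_1\le m+\sqrt p\,d$, it follows that

$$l_1/d^2\le C\sqrt{n/\max(1,V)}.$$

Substitute this and (9) into (8). Outside an event of probability $4/B+o(1)$,

$$\operatorname{cond}(S^*)=O_P\big(\tau^2\sqrt n+n^{1/\gamma-1/2}+\sqrt T\big)=O_P(C_n).$$

As $B$ is arbitrary, the upper bound follows. □

### A.4 Proof of Theorem 3.2: Lower Bound

Let $u_1,\dots,u_p$ be the discrete Hartley basis, with entries $\cos(2\pi ij/p)+\sin(2\pi ij/p)$. These vectors are orthogonal, have length $\sqrt p$, and have entries bounded by $\sqrt2$. Each observation is drawn from a mixture of three types.

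- With probability $1/n$ it is an *outlier*, equal to $\sqrt L$ times a vector of independent random signs.
- With probability $N/n$ it is *intermediate*, equal to $\pm\sqrt\omega\,u_j$. The sign is random, and the label $j$ is uniform on $\{1,\dots,D\}$ with $D=\lceil2N\omega p/n\rceil$.
- Otherwise it is *regular*, with distribution $\mathcal N(0,\Sigma_0)$.

We use three designs, with $T$ as above.

| Design | $\Sigma$ | $N$ | $\omega$ | $L$ |
|---|---|---|---|---|
| I | $I+\tau'\operatorname{diag}(\pm1)$ | $0$ | $0$ | $n^{\min(1/\gamma,1/2)}$ |
| II (for $\gamma<2$) | $I$ | $1$ | $n^{1/\gamma}$ | $n^{1/2}$ |
| III | $I$ | $T$ | $T$ | $\min(T^{3/2},n^{1/\gamma})$ |

In Design I, $\tau'=\min\{\tau,(\kappa-1)/(2\kappa+2)\}\gtrsim\tau$. The signs are balanced, with one zero entry if $p$ is odd.

Let $P$ be the projection onto $u_1,\dots,u_D$; note that $D=o(p)$. The intermediate type contributes $\beta P$ to the covariance matrix, where $\beta=N\omega p/(nD)\to1/2$ in Designs II and III, and $\beta=0$ in Design I. We set

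$$\Sigma_0=\frac{\Sigma-(L/n)I-\beta P}{1-(N+1)/n}.$$

For large $n$ this matrix lies between $0$ and $2I$, and the mixture has covariance matrix $\Sigma$. Since $L^\gamma\le n$ and $N\omega^\gamma\le n$, the coordinates have $q$th moments bounded by a constant depending only on $q$. So all three designs belong to the class.

Let $\mathcal E$ be the event that there is exactly one outlier and, in addition:

- in Design II, there is no intermediate observation;
- in Design III, there are between $T/2$ and $2T$ intermediate observations, among which at least $k_0$ pairs share a label.

For each fixed $k_0$, the probability of $\mathcal E$ is bounded away from zero. In Design III this follows from the Poisson limit in the birthday problem, since $T\to\infty$ and $D\sim2cT^2$. Put $k_0=0$ in the other designs.

Condition on the types and on the nonregular observations, within $\mathcal E$. Let $m_1$ be the sum of $w_k/n$ over the nonregular observations. Then $m_1\le n^{-1/2}$ in Designs I and II, and $m_1\le3T^2/n=o(1)$ in Design III. Split $U$ into three sums.

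- Pairs of regular observations contribute a term with mean $(1+o(1))\|\Sigma_0^\circ\|^2$ and variance $O(n^{-2})$. Indeed, for normal vectors, $\operatorname{Var}\mathrm E[h\mid x]=O(1/p)$ and $\mathrm Eh^2=O(1)$.
- Mixed pairs contribute a term with mean absolute value at most $8m_1$, as in (6).
- Nonregular pairs contribute at least $2k_0p\omega^2/n^2-m_1^2$.

By the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$,

$$U\ge\tfrac12\|\Sigma_0^\circ\|^2+\frac{2k_0p\omega^2}{n^2}-C\Big(m_1+\frac1n\Big),\qquad m\le C,\qquad\sum_{\text{regular}}w_k^2\le Cn,$$

where $C$ does not depend on $k_0$. The outlier ensures that $l_1\ge pL/n$. By Lemma 2.1,

$$\operatorname{cond}(S^*)\gtrsim L\,\frac{U-Q}{U+(p-1)Q},\tag{10}$$

and the fraction is increasing in $U$.

*Design I.* We may assume that $\tau^2L$ exceeds a large constant, since otherwise $\operatorname{cond}(S^*)\ge1\gtrsim\tau^2L$. Then $\tau^2$ exceeds a large multiple of $n^{-1/2}$, so $U\gtrsim\tau^2$. As $Q\le C/n$, (10) gives $\operatorname{cond}(S^*)\gtrsim\tau^2L$.

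*Design II.* Here $\|\Sigma_0^\circ\|^2\gtrsim D/p\gtrsim n^{1/\gamma-1}$, which is of larger order than $n^{-1/2}$. Again $Q\le C/n$, so $\operatorname{cond}(S^*)\gtrsim n^{1/\gamma-1/2}$.

*Design III.* Choose $k_0$ so large that $U\ge T^2/n$. Since $L^2\le T^3$, we have $Q\le C(n+T^3)/n^2=o(T^2/n)$. Thus

$$\operatorname{cond}(S^*)\gtrsim\frac{LT^2}{n+T^3}.$$

This is of order $\sqrt T$ when $\gamma\le2$, and of order $n^{1/\gamma}T^2/n$ when $\gamma\ge2$.

For each $n$, select the design with the largest bound. Together with $\operatorname{cond}(S^*)\ge1$, this gives the order $C_n$. □

### A.5 Proof of Theorem 3.3

Replace by zero the observations with $w_k>n^{1/8}$. As in Appendix A.3, this changes $U$ by $o_P(1)$ and $\alpha$ by $o(1)$. Lemma A.2 with $T=n^{1/8}$ then shows that $U-\alpha^2\to0$ in probability. Also $Q\le m\max_kw_k/n\to0$ in probability.

Hence (1) and (8) give $\operatorname{cond}(S^*)\asymp_P1+l_1/d^2$. Since $nQ\ge m^2$, we have $d^2\asymp_PnQ$. This proves (3).

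For Student data, $x_k=\sqrt{\rho_k}\,g_k$, where $g_k\sim\mathcal N(0,\Sigma)$ and $\rho_k\sim(\nu-2)/\chi^2_\nu$ are independent. The moment condition holds for any $q\in(2,\nu)$, and $\max_k|w_k/\rho_k-1|\to0$ in probability. Lemma A.1 applies with exponent $\nu/2$, and $l_1\ge(p/n)\max_kw_k$. Therefore $l_1\asymp_Pn^{2/\nu}$. By the classical limit theorems for iid sums, $\sum_k\rho_k^2$ is of exact order $n^{4/\nu}$, $n\log n$ or $n$ in the three cases.

For the last statement, take $\Sigma$ diagonal and $x=\pm\Sigma^{1/2}u_j$, with $j$ uniform on $\{1,\dots,p\}$. The coordinates are bounded by $\sqrt{2\kappa}$, and $1/\kappa\le w\le\kappa$. Up to constants, $l_1$ is the frequency of the most common label. By the classical occupancy problem, this is of exact order $\log n/\log\log n$. □

### A.6 Proof of Theorem 4.1

We may assume that $\gamma\le2$. Put $\xi_j=\Sigma\circ P_j$ and $R=\sum_j(p\xi_j/p_j)P_j$. Then $R$ is the orthogonal projection of $\Sigma$ onto the span of the $P_j$.

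By Schur's theorem, the diagonal of $\Sigma$ in any orthonormal basis is majorized by its eigenvalues. Averaging within blocks preserves this relation, so $R\prec\Sigma$. Note also that $1/(2J)\le p_j/p\le2/J$.

Given $S'$, the variables $|P_jx_k|^2/p-\xi_jw_k$ for $k\le r$ are iid, centered and bounded in absolute value by $w_k$. For independent centered variables, von Bahr and Esseen (1965) show that $\mathrm E|\sum Z_k|^\gamma\le2\sum\mathrm E|Z_k|^\gamma$. Hence the average of these variables has mean absolute value $O(r^{1/\gamma-1})$. The same holds for $r^{-1}\sum_{k\le r}w_k-1$.

Since $\|\hat R-R\|\le\sqrt{2J}\sum_j|\hat\xi_j-\xi_j|$, Markov's inequality shows that

$$\|\hat R-R\|\le\frac{\varepsilon}{4J}\quad\text{and}\quad m>0\tag{11}$$

hold with probability $1-O(n^{-b})$ for some $b>0$.

*Part (i).* Work on the event (11). Put $A=R-I$ and $E=\hat R-R$, and let $\phi$ be the positive part appearing in (4). We must show that $\phi(A+E)\prec A$. If $A=0$, then $\phi=0$, so assume $A\ne0$.

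For a traceless symmetric matrix $G$ and $t=k/p$, let $F_G(t)$ be $1/p$ times the sum of the $k$ largest eigenvalues of $G$. This function is subadditive in $G$ and concave in $t$. It vanishes at $0$ and $1$, and its maximum is $\operatorname{tr}|G|/(2p)$. If $G$ lies in the span of the $P_j$, then $\|G\|_{\rm op}\le\sqrt{2J}\|G\|$, and hence $\operatorname{tr}|G|/p\ge\|G\|/\sqrt{2J}$. It follows that

$$F_A(t)\ge\min(t,1-t)\frac{\|A\|}{2\sqrt{2J}},\qquad F_E(t)\le\min(t,1-t)\sqrt{2J}\,\|E\|.$$

By (11), $F_{A+E}\le(1+\varepsilon/\|A\|)F_A$. Moreover $\|A+E\|\le\|A\|+\varepsilon$, so $\phi\le\|A\|/(\|A\|+\varepsilon)$. Thus $\phi F_{A+E}\le F_A$, which gives $\hat\Sigma/m\prec R\prec\Sigma$.

Majorization places the extreme eigenvalues of $\hat\Sigma/m$ between those of $\Sigma$. This proves the claim on condition numbers.

*Part (ii).* Since $\|I+\phi(\hat R-I)\|\le\|\hat R\|\le\sqrt{2J}$,

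$$\|\hat\Sigma-\Sigma\|\le\sqrt{2J}\,|m-1|+\varepsilon+\|\hat R-R\|+\|R-\Sigma\|.\tag{12}$$

Let $M=(\log n)^{1/4}$, and let $g$ be $f$ clipped to $[0,M]$. Since $g$ is monotone, its oscillations over the blocks sum to at most $M$. Averaging the eigenvalues of $g(S')$ within blocks therefore changes this matrix by at most $M\sqrt{2/\log n}$ in norm; there is no change when $J=p$. The projection property of $R$ gives

$$\|R-\Sigma\|\le\|g(S')-\Sigma\|+M\sqrt{2/\log n}.\tag{13}$$

For symmetric matrices $G$ and $G'$ with eigenpairs $(a_i,v_i)$ and $(a_j',v_j')$, we have

$$\|g(G)-g(G')\|^2=\frac1p\sum_{i,j}\{g(a_i)-g(a'_j)\}^2(v_i^tv'_j)^2.\tag{14}$$

Now $\{g(a)-g(a')\}^2\le n^{1/4}\{g(a)-g(a')\}(a-a')$, and $S-S'$ is positive semidefinite. Therefore

$$\|g(S)-g(S')\|^2\le n^{1/4}\{g(S)-g(S')\}\circ(S-S')\le\frac{n^{1/4}M}{n}\sum_{k\le r}w_k.\tag{15}$$

The expectation of the right-hand side tends to zero.

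Identity (14), applied to the clipping function, shows that clipping is a contraction. Comparing $g(S)$ with the clipped version of $\Sigma$, we obtain

$$\|g(S)-\Sigma\|\le\|f(S)-\Sigma\|+\frac{\sqrt{\operatorname{tr}(\Sigma^4)/p}}{M}.\tag{16}$$

Combining (12), (13), (15) and (16) gives the stated inequality, with a remainder $\Delta_n$ that does not depend on $f$.

The term $\|\hat R-R\|$ tends to zero in quadratic mean, by (11) and the bound $\|\hat R-R\|^2\le4J$. The term $\sqrt{2J}\,|m-1|$ is $O_P(\sqrt J\,n^{1/\gamma-1})$, and its second moment is $O(J/n)$ when $q\ge4$. All the other terms tend to zero in quadratic mean. □
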